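# Regret Minimization in Linear MDPs with Optimal Batch Complexity and Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regret minimization in episodic linear Markov decision processes when the learner can rarely revise its behavior. With $d$ features, horizon $H$ and $T$ episodes, regret of order $\sqrt T$ is known to require $\Omega(dH\log\log T)$ policy switches and $\Omega(H/\log_d T+\log\log T)$ batches. The best existing algorithms update their policy on the order of $dH\log T$ times. We give a polynomial-time algorithm that matches either lower bound up to a constant factor, depending on the value of one parameter. It needs no reachability assumption. With $K$ actions, the leading term of its regret is $\widetilde O\big(\sqrt{d\min\{d,\log K\}H^3T}\big)$, which is at most the minimax rate $\widetilde O(d\sqrt{H^3T})$ of fully adaptive learners.

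## 1 Introduction

This paper asks how much adaptivity is needed to learn in an unknown Markov decision process (MDP). A learner plays $T$ episodes of length $H$ and wants small regret against an optimal policy. Deploying a new policy is often expensive, and episodes often have to be run in parallel. Two quantities measure these costs. The *switching cost* is the number of times the learner changes its deterministic policy. The *batch complexity* is the number of blocks into which the episodes are divided, where all policies of a block are chosen before any of its data is seen.

We work with the linear MDPs of Jin et al. [13], in which the state space is arbitrarily large and both rewards and transitions are linear in $d$ known features. Qiao and Wang [16] showed that regret $\widetilde O(\sqrt{\mathrm{poly}(d,H)T})$ in this model requires $\Omega(dH\log\log T)$ switches and $\Omega(H/\log_dT+\log\log T)$ batches. They left open whether these bounds can be attained.

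We show that both can. In its basic form, our algorithm makes $O(dH\log\log T)$ switches and uses $3H+\lceil\log_2\log_2T\rceil$ batches whose lengths are fixed in advance. With another value of one parameter it uses $O(H/\log_dT+\log\log T)$ batches. In both cases it runs in polynomial time, and with $K$ actions its regret is
$$\widetilde O\Big(\sqrt{d\min\{d,\log K\}H^3T}+\mathrm{poly}(d,H)\,T^{1/2-c}\Big)$$
for an absolute constant $c>0$.

Doubly logarithmic adaptivity was first obtained for multi-armed bandits [3, 15] and later for linear bandits with stochastic contexts [18]. For tabular MDPs with $S$ states, Qiao et al. [17] obtained $\sqrt T$ regret with $O(HSK\log\log T)$ switches. Zhang et al. [23] obtained the minimax leading term with $O(H+\log\log T)$ batches. Both tabular algorithms first explore layer by layer, and use visit counts to build a model whose transition probabilities have small *relative* error.

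Less is known for linear MDPs. Gao et al. [9] and Wang et al. [22] obtained $\sqrt T$ regret with $O(dH\log T)$ switches. He et al. [11] reached the minimax rate $\widetilde O(d\sqrt{H^3T})$ with logarithmically many updates, and recent federated algorithms also have logarithmic communication cost [14]. The single-agent methods choose their update times by monitoring the data. On a fixed grid, the guarantee of [22] needs polynomially many batches. For pure exploration, about $H$ batches suffice under a reachability assumption [12, 16], and Zhang et al. [24] removed that assumption. Exploring and then committing, however, gives regret $T^{2/3}$ at best. To our knowledge, $\sqrt T$ regret with $o(\log T)$ updates was not known for general linear MDPs, even with unlimited computation.

The difficulty is that each batch must be planned from far fewer episodes than it contains. A least-squares model fitted to $m$ episodes has additive error $m^{-1/2}$, and overlooking a region of that probability costs more than $\sqrt T$. Our main new tool is an exploration routine after which any reward $g$ can be optimized offline with error of order $\|g\|_2/\sqrt m+\|g\|_\infty/m$. This takes the place of relative accuracy.

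Several ingredients come from earlier work:

- Our regression weights are a truncated form of $\ell_1$ Lewis weights [5]. Similar weights appear in robust and private bandits [10, 4].
- Stopping trajectories at poorly explored pairs follows [17, 23, 24], and estimating covariances by policy evaluation follows [12].
- The later batches use a reference value function [19] and variance-weighted regression [25].
- They also use inverse gap weighting [1, 20], combined with a design as in [8, 26].

**Notation.** We write $\|z\|_G=\sqrt{z^\top Gz}$, use $\preceq$ for the semidefinite order, and let $[z]_a^b$ be the projection of a number $z$ onto $[a,b]$. Norms without a subscript are Euclidean or operator norms. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants only.

## 2 Preliminaries

The state space is finite but arbitrarily large, and is divided into layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$. These are followed by a terminal state at which all value functions vanish. A random initial state can be modeled by adding one layer. There are $K$ actions. Taking action $a_h$ in state $x_h\in\mathcal X_h$ produces a reward $R_h\in[0,1]$ with mean $r(x_h,a_h)$ and a state $x_{h+1}\sim P(\cdot|x_h,a_h)$, whose joint law depends only on $(x_h,a_h)$. We write $Pf(x,a)=\sum_{x'}P(x'|x,a)f(x')$.

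**Assumption 1 (Linear MDP).** There is a known map $\varphi$ into $\mathbb R^d$, $d\ge2$, with $\|\varphi(x,a)\|\le1$. For $x\in\mathcal X_h$,
$$r(x,a)=\langle\varphi(x,a),\theta_h\rangle,\qquad P(x'|x,a)=\langle\varphi(x,a),\mu_h(x')\rangle .$$
The unknown parameters satisfy $\|\theta_h\|\le\sqrt d$ and $\|\sum_{x'}\mu_h(x')f(x')\|\le\sqrt d\,\|f\|_\infty$ for every $f$.

We abbreviate $\varphi_h=\varphi(x_h,a_h)$, and write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions. The regret of playing $\pi_1,\dots,\pi_T$ is $\mathrm{Reg}_T=\sum_t(V^*(x_1)-V^{\pi_t}(x_1))$.

A *menu* $A$ assigns a nonempty set of actions $A(x)$ to every state. We let $\Pi(A)$ be the set of possibly randomized policies that respect $A$. Following one policy of $\Pi(A)$ up to some layer and another one afterwards gives a policy of $\Pi(A)$.

Fix $T\ge4$, $\delta\in(0,1)$ and a *stride* $k\in\{1,\dots,H\}$. Set
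$$\iota=\log\frac{2dHT}{\delta},\quad d_K=\min\{d,\log 2K\},\quad J=\lceil5dH\log_2T\rceil,\quad M=\lceil\log_2\log_2T\rceil,$$
$$\lambda=T^{-2},\qquad \kappa=\big\lceil C_0(2d)^k(dH\iota)^3\big\rceil .$$
Here $C_0$ is a sufficiently large absolute constant, chosen after all others. Powers of $\kappa$ only affect the lower-order term of the regret, and we do not optimize them.

We use two published results.

**Fact 1 (Sparsification [6]).** Given positive semidefinite $D\times D$ matrices $Y_1,\dots,Y_n$, one can compute in polynomial time weights $y_j\ge0$, only $O(D)$ of them nonzero, with $\sum_jY_j\preceq\sum_jy_jY_j\preceq2\sum_jY_j$.

We always apply this after appending a diagonal entry $1$ to each matrix. This also gives $\sum_jy_j\le2n$.

**Fact 2 (Matrix Chernoff and Bernstein inequalities [21]).** Each of the following holds with probability at least $1-\delta/T^2$.

(a) Let $X_0\succ0$ be a fixed $d\times d$ matrix, let $X_i\succeq0$ be independent, and let $X=X_0+\sum_iX_i$. If $X_i\preceq\mathbb EX/\kappa$ for all $i\ge1$, then $X\succeq\mathbb EX/2$.

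(b) Let $z_i\in\mathbb R^d$ be independent and centered, with $\|z_i\|\le b$ and $\sum_i\mathbb E\|z_i\|^2\le v$. Then $\|\sum_iz_i\|\lesssim\sqrt{v\iota}+b\iota$.

Part (a) follows from the usual statement by splitting $X_0$ into small deterministic summands.

## 3 Algorithm and main results

The algorithm begins with three *pilot stages*. Each explores the current menu and then removes bad actions from it. The remaining episodes are played in at most $M$ *main batches*, each of which gathers information about all layers at once. We describe the case $k=1$ here. For $k>1$ only the exploration routine changes, as explained in Appendix B.

### 3.1 The exploration routine

The routine takes a menu $A$ and an integer $m$, and sets $\varepsilon=\kappa^7/m$. For an *order* $p\in\{1,2\}$ and a matrix $G\succ0$, define
$$u_G(\varphi)=\min\{1,\|\varphi\|_{G^{-1}}^p\},\qquad \omega_G(\varphi)=u_G(\varphi)/\|\varphi\|_{G^{-1}}^2 .$$

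The routine constructs one design of each order for every layer. A pair $(x,a)$ is *known* if $\|\varphi(x,a)\|_{G^{-1}}\le1$, where $G$ is the matrix of the order-one design of its layer. Let $\mathcal K$ be the set of known pairs, and let $\chi_h$ indicate that the first $h-1$ pairs of the trajectory are known.

A *design* for layer $h$ consists of a matrix $G\succeq\lambda I$ and $O(d)$ triples $(\pi_j,c_j,G_j)$, with $\pi_j\in\Pi(A)$, $c_j\ge0$ and $0\prec G_j\preceq G$, such that
$$\sup_{\pi\in\Pi(A)}\mathbb E^\pi[\chi_h\,u_G(\varphi_h)]\le\varepsilon,\tag{1}$$
$$G\preceq2\lambda I+2\sum_jc_j\,\mathbb E^{\pi_j}\big[\omega_{G_j}(\varphi_h)\varphi_h\varphi_h^\top\big],\qquad\sum_jc_j\le\kappa/\varepsilon.\tag{2}$$

A *sample* of a design consists of $m$ episodes of each $\pi_j$. For $h=1,\dots,H$, the routine computes both designs for layer $h$ and then collects $\kappa$ samples of each in one batch. The batch is padded to length $\kappa^2m$ with any deterministic policy of $\Pi(A)$. Every regression in Sections 3.1 and 3.2 uses a sample that has not been read before.

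**Offline planning.** The procedure PLAN takes a submenu $A'\subseteq A$, a reward function $g$ supported on layers $1,\dots,h$, and a bound $B\ge\|g\|_\infty$. It sets $\widehat Q=g$ on layer $h$, and always puts $\widehat V(x)=\max_{a\in A'(x)}\widehat Q(x,a)$. For $l=h-1,\dots,1$, it reads a sample of the order-one design of layer $l$ and computes
$$\widehat G=\lambda I+\sum_j\frac{c_j}m\sum\omega_{G_j}(\varphi_l)\varphi_l\varphi_l^\top,\qquad \widehat w_l=\widehat G^{-1}\sum_j\frac{c_j}m\sum\omega_{G_j}(\varphi_l)\varphi_l\widehat V(x_{l+1}).\tag{3}$$
The inner sums run over the episodes of $\pi_j$. On layer $l$ it then sets
$$\widehat Q=g+\mathbb 1_{\mathcal K}\cdot\big[\langle\varphi,\widehat w_l\rangle\big]_{-(h-l)B}^{(h-l)B}.$$
It returns $\widehat V(x_1)$ and the deterministic greedy policy, extended arbitrarily within $A'$ beyond layer $h$. To *evaluate* a deterministic policy, we call PLAN with the submenu that contains only that policy's actions.

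**Computing a design for layer $h$.** Start from $G=\lambda I$ and repeat the following steps, with $B=1$ in all calls.

1. Call PLAN on $A$ with reward $u_G(\varphi)$ on layer $h$ and zero elsewhere. Let $\pi$ be the returned policy.
2. Evaluate each entry of $Z=\mathbb E^\pi[\chi_h\,\omega_G(\varphi_h)G^{-1/2}\varphi_h\varphi_h^\top G^{-1/2}]$. Let $\widehat Z$ be the Frobenius projection of the result onto the positive semidefinite cone, and let $z=\operatorname{tr}\widehat Z$.
3. If $z\le\varepsilon/2$, stop. Otherwise record $(\pi_j,z_j,G_j)=(\pi,z,G)$ and $Y_j=G^{1/2}\widehat ZG^{1/2}/z$, and add $Y_j$ to $G$.

Finally, apply Fact 1 to the $Y_j$, set $c_j=y_j/z_j$, and discard the triples with $c_j=0$.

### 3.2 The elimination step

Let $\Gamma_h=G/\kappa^2$, where $G$ is the matrix of the order-two design of layer $h$, and put $\psi(x,a)=\|\varphi(x,a)\|_{\Gamma_h^{-1}}$ for $x\in\mathcal X_h$.

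For $h=H,\dots,1$, we run four unweighted ridge regressions with parameter $\lambda$ on samples of this design. Their labels are
$$R_h+\overline V(x_{h+1}),\qquad R_h+\underline V(x_{h+1}),\qquad \overline V(x_{h+1}),\qquad \overline V(x_{h+1})^2,$$
and we call their outputs $\overline w_h$, $\underline w_h$, $w_h'$ and $w_h''$. On layer $h$ we set
$$\overline Q=[\langle\varphi,\overline w_h\rangle+\psi]_0^{H-h+1},\qquad\underline Q=[\langle\varphi,\underline w_h\rangle-\psi]_0^{H-h+1}.$$
Let $\overline V(x)$, $\underline V(x)$ and $W(x)$ be the maxima over $A(x)$ of $\overline Q$, $\underline Q$ and $|\overline Q-\underline Q|$. The new menu and the *uncertainty* are
$$A^+(x)=\{a\in A(x):\overline Q(x,a)\ge\overline V(x)-W(x)\},\qquad U(x,a)=\max\{W(x),\min\{1,\psi(x,a)\}\}.$$

We also define the unknown loss $\ell(x,a)=\overline V(x)-r(x,a)-P\overline V(x,a)$. On layer $h$ it has the form $\overline V(x)-\langle\varphi(x,a),w_h\rangle$. By telescoping,
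$$V^\pi(x_1)=\overline V(x_1)-\mathbb E^\pi\sum_h\ell(x_h,a_h).\tag{4}$$

### 3.3 The main batches

The three pilot stages use $m_1=\lceil T^{4/9}\rceil$, $m_2=\lceil T^{2/3}\rceil$ and $m_3=\lceil T^{7/9}\rceil$. The first starts from the full menu, and each later one from the menu $A^+$ of its predecessor. In the main batches, all notation refers to the third stage, and PLAN uses that stage's unread samples.

Let $\zeta=m_3/(\kappa^{10}T)$. The set of *regular* pairs is $\mathcal R=\{(x,a):a\in A^+(x),\ U(x,a)\le\zeta\}$. On layer $h$, define the variance estimate
$$\sigma^2=H+2\max\{0,\langle\varphi,w_h''\rangle-\langle\varphi,w_h'\rangle^2\}.$$
Let $\Gamma$ and $\Sigma^\pi$ be the $dH\times dH$ block-diagonal matrices with blocks $\Gamma_h$ and $\mathbb E^\pi[\mathbb 1_{\mathcal R}\,\varphi_h\varphi_h^\top/\sigma^2]$.

A main batch takes a length $N$, an accuracy $\gamma$, and a loss estimate $\widehat\ell$ with $0\le\widehat\ell\le2U\mathbb 1_{\mathcal R}$. Write $\widehat L(\pi)=\mathbb E^\pi\sum_h\widehat\ell(x_h,a_h)$.

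1. Call PLAN on $A^+$ with reward $-\widehat\ell$ and $B=2$, obtaining a policy $\pi_0$. Set $S=\Gamma/N$.
2. Repeat:
   - Call PLAN on $A^+$ with reward $\gamma\mathbb 1_{\mathcal R}\|\varphi\|^2_{S_h^{-1}}/\sigma^2-\widehat\ell$ on each layer $h$, and $B=2+\gamma T\zeta$. Let $\pi$ be the returned policy.
   - Evaluate $\widehat L(\pi)$ and $\widehat L(\pi_0)$ with $B=2$. Let $\widetilde\Delta$ be the positive part of the resulting estimate of $\widehat L(\pi)-\widehat L(\pi_0)$, and put $q=(1+\widetilde\Delta/\gamma)^{-1}$.
   - Evaluate the entries of each block of $N\Gamma^{-1/2}\Sigma^\pi\Gamma^{-1/2}$ with $B=T\zeta$. Project each block onto the positive semidefinite cone and undo the scaling, obtaining an estimate $\widetilde\Sigma$ of $\Sigma^\pi$.
   - If $q\operatorname{tr}(S^{-1}\widetilde\Sigma)\le1$, stop. Otherwise record $(\pi_j,q_j)=(\pi,q)$ and $Y_j=q\widetilde\Sigma$, and add $Y_j$ to $S$.
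3. Apply Fact 1 to the $Y_j$. Play each $\pi_j$ for $\lceil Ny_jq_j/(4J)\rceil$ episodes, and play $\pi_0$ for the rest of the batch.
4. With sums over the episodes of this batch whose $h$-th pair is regular, compute
$$\Lambda_h=\Gamma_h+\sum\frac{\varphi_h\varphi_h^\top}{\sigma^2},\qquad\widetilde w_h=\Lambda_h^{-1}\Big(\Gamma_h\overline w_h+\sum\frac{\varphi_h\,(R_h+\overline V(x_{h+1}))}{\sigma^2}\Big).$$
   The new loss estimate is $\mathbb 1_{\mathcal R}\cdot[\overline V(x)-\langle\varphi,\widetilde w_h\rangle]_0^{2U}$.

The first main batch starts from $\widehat\ell=0$. Batch $s\ge1$ has length $N_s$ and accuracy $\gamma_{s-1}$, where
$$N_s=\lceil T^{1-2^{-s}/3}\rceil,\qquad\gamma_0=\frac{\kappa^6}{\sqrt{m_3}},\qquad\gamma_s=21\beta H\sqrt{J/N_s},\qquad\beta=C_1\sqrt{d_K\iota},$$
and $C_1$ is a sufficiently large absolute constant. Play ends after episode $T$. Since $N_{M-1}+N_M\ge(2^{-2/3}+2^{-1/3})T\ge T$, there are at most $M$ main batches.

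Two conventions complete the description. If $T<\kappa^{36}$, the algorithm plays one deterministic policy throughout. If a loop has not stopped after $J$ passes, it plays one deterministic policy from then on.

### 3.4 The regret bound

**Theorem 1.** *Under Assumption 1, the algorithm with stride $k$ uses at most $3\lceil H/k\rceil+M$ batches, on a grid fixed in advance. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T\lesssim\iota M\sqrt{d\,d_KH^3T}+\kappa^{21}T^{4/9}.$$
*In particular:*

*(i) For $k=1$, all policies are deterministic and there are $O(dH\log\log T)$ switches. The second term is $\mathrm{poly}(d,H,\iota)\,T^{4/9}$.*

*(ii) For $k=\min\{H,\,1+\lfloor\frac1{756}\log_{2d}T\rfloor\}$, there are $O(H/\log_dT+\log\log T)$ batches. The second term is at most $\mathrm{poly}(d,H,\iota)\,T^{17/36}$.*

### 3.5 Implementation

Every menu, reward function and deterministic policy above is specified by a constant number of vectors and matrices per layer. It can be evaluated at a given state in time $K\cdot\mathrm{poly}(d)$, and it is only evaluated at observed states. Counting standard matrix operations in real arithmetic, the total running time is $\mathrm{poly}(d,H,K,T)$.

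The samples do not run out. A pilot stage makes $O(HJd^2)$ calls to PLAN, and the main batches together make $O(MHJd^2)$ calls. The total is at most $\kappa$, and each call reads at most one sample per layer.

## 4 Analysis

We prove Theorem 1 from six lemmas, whose proofs are in Appendix A. If $T<\kappa^{36}$, then $\mathrm{Reg}_T\le HT\le\kappa^{21}T^{4/9}$. We therefore assume $T\ge\kappa^{36}$. The pilot stages then take fewer than $T$ episodes, $\varepsilon<1$ in each of them, and $\zeta\le\kappa^{-10}$.

Conditionally on everything the algorithm has read, an unread sample consists of independent episodes of the prescribed policies. The same is true of a new batch. We apply each concentration bound under this conditioning, with failure probability at most $\delta/T^2$. There are $O(H\kappa)\le T^2$ applications, so with probability at least $1-\delta$ none fails. All lemmas are stated on this event.

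The first lemma is the guarantee for offline planning. Define
$$v_g(\pi)=\mathbb E^\pi\sum_l\chi_l\,g(x_l,a_l),\qquad\|g\|_*^2=\sup_{\pi\in\Pi(A)}\mathbb E^\pi\sum_l\chi_l\,g(x_l,a_l)^2 .$$

**Lemma 1.** *Suppose the order-one designs of layers $1,\dots,h-1$ satisfy (1) and (2), and let $\widehat\pi$ be the policy returned by PLAN. Then $\widehat V(x_1)$ and $v_g(\widehat\pi)$ both differ from $\max_{\pi\in\Pi(A')}v_g(\pi)$ by at most*
$$\kappa^{-1}\big(\sqrt\varepsilon\,\|g\|_*+\varepsilon B\big).$$

For a reward in $[0,1]$ whose optimal value is about $\varepsilon$, this error is much smaller than $\varepsilon$. Hence the same threshold $\varepsilon$ can be reached at every layer, and errors do not compound.

**Lemma 2.** *Under the same hypothesis, the design computation for layer $h$ stops within $J$ passes for both orders. Its output satisfies (1) and (2), with $\sum_jc_j\le4J/\varepsilon$.*

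By induction on $h$, all designs are valid. The next lemma describes the result of a pilot stage.

**Lemma 3.** *Suppose $A$ contains all optimal actions. Then so does $A^+$. Moreover, $\overline V\ge V^*$, $0\le\ell\le2U$ on $A^+$, and*
$$\sup_{\pi\in\Pi(A)}\mathbb E^\pi\sum_hU(x_h,a_h)^2\le\kappa^4\varepsilon=\kappa^{11}/m.\tag{5}$$
*Each of the four regressions on layer $h$ has error at most $1$ in the norm $\|\cdot\|_{\Gamma_h}$.*

By (4), (5) and the Cauchy–Schwarz inequality, every $\pi\in\Pi(A^+)$ satisfies
$$V^*(x_1)-V^\pi(x_1)\le\mathbb E^\pi\sum_h\ell\le2\sqrt{H\kappa^{11}/m}\le\kappa^6/\sqrt m.\tag{6}$$
Stage $i$ has at most $H\kappa^2m_i$ episodes. The regret of the pilot stages is therefore at most
$$H^2\kappa^2m_1+H\kappa^8\Big(\frac{m_2}{\sqrt{m_1}}+\frac{m_3}{\sqrt{m_2}}\Big)\lesssim\kappa^9T^{4/9}.\tag{7}$$

We turn to the main batches. For $\pi\in\Pi(A^+)$, put
$$L(\pi)=\mathbb E^\pi\sum_h\ell\,\mathbb 1_{\mathcal R},\qquad\Delta(\pi)=L(\pi)-\min_{\pi'\in\Pi(A^+)}L(\pi').$$
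On irregular pairs of $A^+$ we have $0\le\ell\le2U^2/\zeta$. Since $\Pi(A^+)$ contains an optimal policy, (4) and (5) give
$$V^*(x_1)-V^\pi(x_1)\le\Delta(\pi)+\frac{2\kappa^{11}}{m_3\zeta}\le\Delta(\pi)+2\kappa^{21}T^{-5/9}.\tag{8}$$

It remains to bound the sum of the gaps $\Delta$. The dependence on $H$ comes from the following variance bound.

**Lemma 4.** *On regular pairs, $\sigma^2$ is at least the conditional variance of $R_h+\overline V(x_{h+1})$. Every $\pi\in\Pi(A^+)$ satisfies $\mathbb E^\pi\sum_h\mathbb 1_{\mathcal R}\,\sigma^2\le6H^2$.*

Call $\widehat\ell$ *$\gamma$-accurate* if $|\widehat L(\pi)-L(\pi)|\le\gamma+\Delta(\pi)/2$ for all $\pi\in\Pi(A^+)$. Let $\Lambda$ be the block-diagonal matrix with blocks $\Lambda_h$. The last two lemmas show that an accurate estimate produces a cheap and informative batch, and that this batch produces a more accurate estimate.

**Lemma 5.** *Suppose $\widehat\ell$ is $\gamma$-accurate, $\gamma\ge T^{-1/2}$ and $m_3\le N\le T$. Then the loop of the main batch stops within $J$ passes, and the gaps $\Delta$ of its $N$ episodes sum to at most $11N\gamma+1$. For all $\pi\in\Pi(A^+)$,*
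$$\operatorname{tr}(\Lambda^{-1}\Sigma^\pi)\le\frac{64J}N\Big(1+\frac{\Delta(\pi)}\gamma\Big).$$

**Lemma 6.** *Suppose in addition that $\gamma'=21\beta H\sqrt{J/N}$ is at most $\gamma$. Then the new loss estimate is $\gamma'$-accurate.*

By (6), the estimate $\widehat\ell=0$ is $\gamma_0$-accurate. Also $\gamma_0\ge\gamma_1\ge\dots\ge T^{-1/2}$. By induction, batch $s$ starts from a $\gamma_{s-1}$-accurate estimate. We have $N_1\gamma_0\le2\kappa^6T^{4/9}$, and for $s\ge1$,
$$N_{s+1}\gamma_s\le42\beta H\sqrt{JT}\lesssim\iota\sqrt{d\,d_KH^3T}.$$
Gaps are nonnegative, so cutting the last batch short cannot increase their sum. Summing over the at most $M$ main batches and using (7) and (8) proves the regret bound.

The batch count is immediate from the construction and Appendix B. For $k=1$, each of the $3H$ pilot batches uses $O(d)$ deterministic policies, and each main batch uses $O(dH)$. Playing the episodes of each policy consecutively gives (i). For (ii), the stated stride satisfies $(2d)^{21(k-1)}\le T^{1/36}$ and $H/k\lesssim1+H/\log_dT$. This completes the proof of Theorem 1. ∎

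## 5 Discussion

Together with the lower bounds of [16], Theorem 1 determines both the switching cost and the batch complexity of $\sqrt T$ regret in linear MDPs, up to constant factors. Limited adaptivity costs only logarithmic factors in the leading term of the regret. For large action sets that term matches the $\Omega(d\sqrt{H^3T})$ bound of [25]. For tabular problems, where $d=SK$, it matches the $\Omega(\sqrt{SKH^3T})$ bound of [7].

The result has three limitations.

- The lower-order term carries a very large polynomial in $d$ and $H$, much larger than that of [11]. The regret is $\widetilde O(\mathrm{poly}(d,H)\sqrt T)$ for every $T$, but our bound is minimax only once $T$ exceeds a polynomial of high degree.
- The two lower bounds are matched by different strides. With the optimal switching cost we use $O(H+\log\log T)$ batches, which leaves a factor $\log_dT$ in the first term.
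- The initial state is fixed or random, whereas methods based on optimism also allow adversarial initial states. Some such restriction is needed, since adversarial contexts force a nearly logarithmic number of switches already in linear bandits [18].

The most useful next step would be to reduce the lower-order term, starting by reusing samples across calls to the planner.

## Appendix A. Omitted proofs

We first record three properties of designs.

First, since $G_j\preceq G$, the weights satisfy
$$\omega_{G_j}(\varphi)\varphi\varphi^\top\preceq G,\qquad\omega_{G_j}(\varphi)\|\varphi\|_{G^{-1}}\le1\ \text{ if }p=1,\qquad\omega_{G_j}(\varphi)\le1\ \text{ if }p=2.\tag{9}$$

Second, for a sample of either order, the matrix $\widehat G$ in (3) has $\mathbb E\widehat G\succeq G/2$ by (2). Its random summands are at most $\kappa^{-6}G$, because $c_j/m\le\kappa^{-6}$. Fact 2(a) gives
$$\widehat G\succeq G/4.\tag{10}$$

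Third, by (1) for order one, the first unknown pair of a trajectory occurs at any given layer with probability at most $\varepsilon$. Thus
$$\mathbb P^\pi(\chi_h=0)\le(h-1)\varepsilon\quad\text{for all }\pi\in\Pi(A).\tag{11}$$

### A.1 The proof of Lemma 1

All suprema are over $\Pi(A)$. Let $b=HB$, so that $|\widehat V|\le b$.

*One regression.* Fix $l<h$ and condition on $\widehat V$ on layer $l+1$. On layer $l$, write $P\widehat V=\langle\varphi,w\rangle$ with $\|w\|\le b\sqrt d$, and let $s_l^2=\sup_\pi\mathbb E^\pi\widehat V(x_{l+1})^2$. Then $\widehat w_l-w=\widehat G^{-1}(\Xi-\lambda w)$, where
$$\Xi=\sum_j\frac{c_j}m\sum\omega_{G_j}(\varphi_l)\varphi_l\,\xi,\qquad\xi=\widehat V(x_{l+1})-P\widehat V(x_l,a_l).$$
The summands are independent and centered. By (9), each has $G^{-1}$-norm at most $c_j|\xi|/m$. Also $|\xi|\le2b$ and $\mathbb E\xi^2\le s_l^2$. Fact 2(b), (10) and $\sum_jc_j\le\kappa/\varepsilon$ give
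$$\|\widehat w_l-w\|_G\le4\|\Xi-\lambda w\|_{G^{-1}}\lesssim\frac\kappa\varepsilon\Big(s_l\sqrt{\frac\iota m}+\frac{b\iota}m\Big)+\frac{b\sqrt d}T.$$

Let $\eta_l=|\widehat Q-g-\mathbb 1_{\mathcal K}P\widehat V|$ on layer $l$. Clipping can only reduce the error, so $\eta_l\le\mathbb 1_{\mathcal K}\|\varphi\|_{G^{-1}}\|\widehat w_l-w\|_G$. By (1) and $m=\kappa^7/\varepsilon$,
$$e_l:=\sup_\pi\mathbb E^\pi[\chi_l\eta_l]\le\varepsilon\|\widehat w_l-w\|_G\le\kappa^{-2}(s_l\sqrt\varepsilon+b\varepsilon).\tag{12}$$

*Propagation.* Put $e=\sum_{l<h}e_l$. Consider the MDP that stops after collecting the reward of the first unknown pair. Let $V$ be its optimal value function for reward $g$ and menu $A'$. On layer $l<h$,
$$|\widehat V-V|(x)\le\max_{a\in A'(x)}\big(\eta_l+\mathbb 1_{\mathcal K}P|\widehat V-V|\big)(x,a),$$
and $\widehat V=V$ on layer $h$. Unrolling this inequality and concatenating policies gives
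$$\sup_\pi\mathbb E^\pi\big[\chi_l\,|\widehat V-V|(x_l)\big]\le e\quad\text{for all }l\le h.$$
In particular $|\widehat V(x_1)-V(x_1)|\le e$. Telescoping along $\widehat\pi$ gives $|\widehat V(x_1)-v_g(\widehat\pi)|\le e$. It therefore suffices to bound $2e$.

*Solving for $e$.* Jensen's inequality and concatenation give $\sup_\pi\mathbb E^\pi[\chi_lV(x_l)^2]\le H\|g\|_*^2$ for all $l\le h$. Also $\widehat V^2\le2V^2+4b|\widehat V-V|$. Together with (11), this yields
$$s_l^2\le H\varepsilon b^2+2H\|g\|_*^2+4be.$$
Substitute this into (12), sum over $l$, and use $2\sqrt{b\varepsilon e}\le b\varepsilon+e$. We obtain
$$e\le H\kappa^{-2}\big(\sqrt{2H\varepsilon}\,\|g\|_*+3\sqrt H\,b\varepsilon+e\big).$$
Since $H\kappa^{-2}\le1/2$, it follows that $2e\le12H^{5/2}\kappa^{-2}(\sqrt\varepsilon\|g\|_*+\varepsilon B)$. Finally, $12H^{5/2}\le\kappa$. ∎

### A.2 The proof of Lemma 2

Consider one pass. Let $v=\sup_\pi\mathbb E^\pi[\chi_hu_G(\varphi_h)]$ and $\bar v=\max\{v,\varepsilon\}$. Every reward used in this pass is bounded in absolute value by $u_G\le1$, so it has $\|g\|_*^2\le v$. By Lemma 1, every call has error at most $2\bar v/\kappa$. Projection is nonexpansive, so
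$$\|\widehat Z-Z\|_F\le2d\bar v/\kappa,\qquad z\ge v-4d^2\bar v/\kappa\ge v-\bar v/4.$$
The second inequality uses $\operatorname{tr}Z=\mathbb E^\pi[\chi_hu_G(\varphi_h)]$.

If $v>\varepsilon$, then $z\ge3v/4>\varepsilon/2$. Hence stopping implies (1). If the pass does not stop, then $\bar v\le2z$, so $\|\widehat Z-Z\|\le4dz/\kappa$. Dropping the factor $\chi_h\le1$, we get
$$Y_j\preceq z_j^{-1}\,\mathbb E^{\pi_j}\big[\omega_{G_j}(\varphi_h)\varphi_h\varphi_h^\top\big]+\frac{4d}\kappa G_j.$$

Now let $G=\lambda I+\sum_jY_j$ after at most $J$ updates. Take any $y_j\ge0$ with $\sum_jy_j\le2J$ and $\sum_jy_jY_j\succeq\sum_jY_j$. Then
$$G\preceq\lambda I+\sum_j\frac{y_j}{z_j}\mathbb E^{\pi_j}\big[\omega_{G_j}(\varphi_h)\varphi_h\varphi_h^\top\big]+\frac{8dJ}\kappa G.$$
Since $8dJ/\kappa\le1/2$ and $z_j>\varepsilon/2$, this proves (2) with $c_j=y_j/z_j$ and $\sum_jc_j\le4J/\varepsilon$.

It remains to bound the number of passes. For both orders, $\|\omega_{G_j}(\varphi)\varphi\varphi^\top\|\le\max\{1,\|G\|^{1/2}\}$. Applying (2) with all $y_j=1$ gives $\|G\|^{1/2}\le2+8J/\varepsilon\le T$, where we used $16J/\varepsilon\le T$. Thus $\det G\le T^{4d}\det(\lambda I)$ during the first $J$ updates. Each update multiplies the determinant by $\det(I+\widehat Z/z)\ge2$. There are therefore at most $4d\log_2T\le J-1$ updates. ∎

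### A.3 The proof of Lemma 3

*The regressions.* Let $G$ be the matrix of the order-two design, and let $X=\lambda I+\sum\varphi_h\varphi_h^\top$ be the unweighted Gram matrix of a sample. By (9), (10) and $c_j\le m$, we have $X\succeq\widehat G\succeq G/4$.

The labels lie in $[0,H^2]$. Given the layer-$h$ pairs, they are independent with means $\langle\varphi_h,w\rangle$, for some $w$ with $\|w\|\le H^2\sqrt d$. Let $\xi$ denote the label noise. Hoeffding's inequality, applied to each coordinate of $X^{-1/2}\sum\varphi_h\xi$, shows that the regression error is $O(H^2\sqrt{d\iota})$ in the norm $\|\cdot\|_X$. It is therefore at most $\kappa$ in $\|\cdot\|_G$, and at most $1$ in $\|\cdot\|_{\Gamma_h}$. So every prediction has error at most $\psi$.

*The new menu.* It follows that
$$r+P\overline V\le\overline Q\le r+P\overline V+2\psi,\qquad r+P\underline V-2\psi\le\underline Q\le r+P\underline V.$$
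Since $A$ contains the optimal actions, backward induction gives $\underline Q\le Q^*\le\overline Q$ and $\underline V\le V^*\le\overline V$. Also $\overline V-\underline V\le W$.

An optimal action satisfies $\overline Q\ge V^*\ge\overline V-W$, so it belongs to $A^+$. For any action of $A^+$,
$$0\le\overline V-\overline Q\le\ell\le\overline V-\underline Q\le2W\le2U.$$

*The uncertainty.* By (1) for order two and (11), every $\pi\in\Pi(A)$ satisfies $\mathbb E^\pi\min\{1,\psi(x_h,a_h)^2\}\le H\kappa^2\varepsilon$. Moreover,
$$\overline Q-\underline Q\le\min\{H,\,4\psi+PW\}\le4H\min\{1,\psi\}+PW.$$
For $x\in\mathcal X_h$, this gives
$$W(x)\le4H\max_{\pi\in\Pi(A)}\mathbb E^\pi\Big[\sum_{l\ge h}\min\{1,\psi(x_l,a_l)\}\,\Big|\,x_h=x\Big].$$
Jensen's inequality and concatenation yield $\mathbb E^\pi W(x_h)^2\le16H^5\kappa^2\varepsilon$. The left side of (5) is thus at most $17H^6\kappa^2\varepsilon\le\kappa^4\varepsilon$. ∎

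### A.4 The proof of Lemma 4

Let $\mathbb V=P(\overline V^2)-(P\overline V)^2$. On regular pairs $\psi\le\zeta$. By Lemma 3, the quantity $\langle\varphi,w_h''\rangle-\langle\varphi,w_h'\rangle^2$ is then within $4H\zeta\le1/4$ of $\mathbb V$. Hence, on these pairs,
$$\operatorname{Var}\big(R_h+\overline V(x_{h+1})\,\big|\,x_h,a_h\big)\le\tfrac12+2\mathbb V\le\sigma^2\le H+\tfrac12+2\mathbb V.$$

The martingale differences $\overline V(x_{h+1})-P\overline V(x_h,a_h)$ sum to $\sum_hr-\overline V(x_1)+\sum_h\ell$. Taking second moments and using (5),
$$\mathbb E^\pi\sum_h\mathbb V\le2H^2+2\,\mathbb E^\pi\Big(\sum_h\ell\Big)^2\le2H^2+\frac{8H\kappa^{11}}{m_3}\le\frac94H^2.$$
The two displays give $\mathbb E^\pi\sum_h\mathbb 1_{\mathcal R}\sigma^2\le\frac32H^2+\frac92H^2=6H^2$. ∎

### A.5 The proof of Lemma 5

*Accuracy of the calls.* On $\mathcal R$ we have $\psi\le U\le\zeta$ and $\sigma^2\ge1$. Also $S\succeq\Gamma/N$. Hence every reward passed to PLAN satisfies $|g|\le BU\mathbb 1_{\mathcal R}$ with the stated $B$, and (5) gives $\|g\|_*\le B\kappa^2\sqrt\varepsilon$.

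By (11), $v_g(\pi)$ differs from $\mathbb E^\pi\sum_hg$ by at most $H^2B\varepsilon$. By Lemma 1, planning and evaluation therefore have error at most $B\kappa^2\varepsilon=B\kappa^9/m_3$ in the true MDP.

We have $\kappa^9/m_3\le T^{-1/2}/\kappa$ and $T\zeta\kappa^9/m_3=1/\kappa$. So the matrix entries have error at most $1/\kappa$, and all other calls have error at most $\gamma$. Write $\widehat\Delta=\widehat L-\min_{\Pi(A^+)}\widehat L$. Then $\widehat\Delta(\pi_0)\le\gamma$, and in each pass
$$|\widetilde\Delta-\widehat\Delta(\pi)|\le3\gamma,\qquad-\frac{\Gamma}{dHN}\preceq\widetilde\Sigma-\Sigma^\pi\preceq\frac\Gamma{dHN}.\tag{13}$$

Since $\widehat\ell$ is $\gamma$-accurate, we have $|\min\widehat L-\min L|\le\gamma$. It follows that
$$\Delta/2-2\gamma\le\widehat\Delta\le3\Delta/2+2\gamma.\tag{14}$$

*Termination.* Each update at least doubles $\det S$. By (13), $Y_j\preceq(T+1)\Gamma/N$, so $S\preceq T^2\Gamma/N$ during the first $J$ updates. There are therefore at most $2dH\log_2T\le J-1$ updates.

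Let $\pi$ be the policy of the final pass. By (13) and the stopping rule, $\operatorname{tr}(S^{-1}\Sigma^\pi)\le2+\widetilde\Delta/\gamma$. Every $\pi'\in\Pi(A^+)$ then satisfies
$$\gamma\operatorname{tr}(S^{-1}\Sigma^{\pi'})-\widehat\Delta(\pi')\le\gamma\operatorname{tr}(S^{-1}\Sigma^\pi)-\widehat\Delta(\pi)+\gamma\le6\gamma.$$
With (14), this gives
$$\operatorname{tr}(S^{-1}\Sigma^{\pi'})\le8\big(1+\Delta(\pi')/\gamma\big).\tag{15}$$

*Cost.* The policies $\pi_j$ take at most $N/2+O(dH)\le N$ episodes. By (13) and (14), $\Delta(\pi_0)\le6\gamma$ and $\Delta(\pi_j)\le10\gamma/q_j$. Before rounding, the $\pi_j$ therefore contribute at most $\frac N{4J}\sum_jy_j\cdot10\gamma\le5N\gamma$. Rounding adds $O(dH)$ episodes, each with gap at most $2H\zeta$. The total is at most $11N\gamma+1$.

*Information.* By Fact 1 and (13),
$$\mathbb E\Lambda\succeq\Gamma+\frac N{4J}\sum_jy_jq_j\Sigma^{\pi_j}\succeq\frac\Gamma2+\frac N{4J}\Big(S-\frac\Gamma N\Big)\succeq\frac N{4J}S.$$
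Each random summand of $\Lambda_h$ is at most $\zeta^2\Gamma_h$. Applying Fact 2(a) to each block gives $\Lambda\succeq NS/(8J)$. Combining this with (15) finishes the proof. ∎

### A.6 The proof of Lemma 6

Fix $h$ and condition on the layer-$h$ pairs of the batch. For any fixed vector $z$,
$$\langle z,\widetilde w_h-w_h\rangle=z^\top\Lambda_h^{-1}\Gamma_h(\overline w_h-w_h)+\sum\frac{z^\top\Lambda_h^{-1}\varphi_h}{\sigma^2}\,\xi,$$
where the noises $\xi$ are independent and centered. They satisfy $|\xi|\le H\le\sigma^2$, and by Lemma 4 their variances are at most $\sigma^2$.

By Lemma 3, the first term is at most $\|z\|_{\Lambda_h^{-1}}$ in absolute value. The sum has variance at most $\|z\|_{\Lambda_h^{-1}}^2$, and its terms are bounded by $\zeta\|z\|_{\Lambda_h^{-1}}$. For $\tau\le1/\zeta$, Bernstein's inequality shows that with probability at least $1-2e^{-\tau}$,
$$|\langle z,\widetilde w_h-w_h\rangle|\le(2+\sqrt{2\tau})\|z\|_{\Lambda_h^{-1}}.\tag{16}$$

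Let $F_h$ be the set of states of layer $h$ at which some action has $|\langle\varphi,\widetilde w_h-w_h\rangle|>\beta\|\varphi\|_{\Lambda_h^{-1}}$. We claim that, with probability at least $1-\delta/T^2$, every policy visits $F_h$ with probability at most $d/T^2$.

If $d_K=d$, apply (16) to the $d$ columns of $\Lambda_h^{1/2}$ with $\tau=\log(2dT^2/\delta)$. This gives $\|\widetilde w_h-w_h\|_{\Lambda_h}\le\beta$, so $F_h$ is empty.

Otherwise take $\tau=\log(2KT^4/\delta)\le1/\zeta$. Each fixed state then belongs to $F_h$ with probability at most $\delta/T^4$. This proves the claim for $h=1$. For $h>1$, choose among the features of layer $h-1$ a basis of their span with maximal volume. By Cramer's rule, every feature of that layer has coefficients in $[-1,1]$ in this basis. Let $\nu$ be the sum of the transition distributions of the basis pairs. Then $\nu$ has mass at most $d$, and it dominates $P(\cdot|x,a)$ for every pair of layer $h-1$. Markov's inequality gives $\nu(F_h)\le d/T^2$ with probability at least $1-\delta/T^2$, which proves the claim.

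On regular pairs, both $\ell$ and its new estimate lie in $[0,2U]\subseteq[0,2]$. The sets $F_h$ therefore contribute at most $2Hd/T^2\le1/T$ to the error of any policy. For the new estimate, the Cauchy–Schwarz inequality and Lemmas 4 and 5 give
$$
\begin{aligned}
|\widehat L(\pi)-L(\pi)|&\le\frac1T+\beta\,\mathbb E^\pi\sum_h\mathbb 1_{\mathcal R}\|\varphi_h\|_{\Lambda_h^{-1}}\\
&\le\frac1T+\beta\sqrt{6H^2\operatorname{tr}(\Lambda^{-1}\Sigma^\pi)}\le\gamma'\sqrt{1+\Delta(\pi)/\gamma}.
\end{aligned}
$$
Since $\sqrt{1+y}\le1+y/2$ and $\gamma'\le\gamma$, this is at most $\gamma'+\Delta(\pi)/2$. ∎

## Appendix B. Exploring several layers in one batch

For stride $k>1$, divide the layers into consecutive blocks of at most $k$ layers. We show how one batch of length $\kappa^2m$ supplies valid designs and samples for a whole block. The rest of the analysis is then unchanged.

**The procedure.** Let $h$ be the first layer of the block. Compute its two designs as in Section 3.1, and let $(G,\pi_j,c_j,G_j)$ be the one of order one.

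At any state $x$, one can find in polynomial time at most $d$ actions of $A(x)$ whose features express every $\varphi(x,a)$, $a\in A(x)$, with coefficients in $[-2,2]$. This is a barycentric spanner [2]. Let $\rho$ be the policy that draws $j$ with probability proportional to $c_j$, follows $\pi_j$ through layer $h$, and afterwards plays a uniformly random spanner action. If the design has no triples, any policy of $\Pi(A)$ can replace $\pi_j$.

The batch collects the samples for layer $h$ and fills its remaining episodes with $\rho$. Afterwards, for each later layer $l$ of the block and each order, we run the design computation with four changes:

- the only candidate policy is $\rho$;
- the factor $\chi_l$ is omitted;
- each evaluation is an empirical mean over $m$ unread episodes of $\rho$;
- the threshold is $\varepsilon'=\varepsilon/(16J(2d)^k)$.

All policies of the resulting design equal $\rho$, so its samples are also taken from unread episodes of this batch. The block needs $O(kd\kappa m)\le\kappa^2m$ episodes in total.

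**Validity.** Since $m\ge\kappa^6/\varepsilon'$, Bernstein's inequality bounds the error of each empirical mean by $\kappa^{-1}\big(\sqrt{\varepsilon'\,\mathbb E^\rho g^2}+\varepsilon'\big)$. Also $16J/\varepsilon'\le\kappa/\varepsilon\le T$. These are the only two properties used in Appendix A.2. That proof therefore yields a matrix $G'$ and triples satisfying (2), together with
$$\mathbb E^\rho u_{G'}(\varphi_l)\le\varepsilon'.\tag{17}$$

It remains to prove (1). Let $f:\mathcal X_{h+1}\to[0,1]$ be any function, and write $Pf=\langle\varphi,w\rangle\ge0$ on layer $h$. By (2) and (9),
$$\|w\|_G^2\le2\lambda\|w\|^2+2\sum_jc_j\mathbb E^{\pi_j}\big[\omega_{G_j}(\varphi_h)\langle\varphi_h,w\rangle^2\big]\le2\|w\|_G\Big(\frac{\sqrt d}T+\sum_jc_j\mathbb E^{\pi_j}f(x_{h+1})\Big).$$
Lemma 2 gives $\sum_jc_j\le4J/\varepsilon$ at layer $h$. By (1) at that layer, every $\pi\in\Pi(A)$ satisfies
$$\mathbb E^\pi[\chi_{h+1}f(x_{h+1})]\le\varepsilon\|w\|_G\le\frac\varepsilon2+8J\,\mathbb E^\rho f(x_{h+1}).\tag{18}$$

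Now take $f(x)=\max_{\pi\in\Pi(A)}\mathbb E^\pi[u_{G'}(\varphi_l)\mid x_{h+1}=x]$. The transition distribution of any action in the menu is at most $2d$ times the average transition distribution of the spanner actions. By the triangle inequality, the same comparison holds for $\min\{1,\|\varphi\|_{G'^{-1}}\}$. By Jensen's inequality, it holds for $u_{G'}$ with factor $(2d)^2$. There are $l-h-1\le k-2$ transitions between layers $h+1$ and $l$, so
$$\mathbb E^\rho f(x_{h+1})\le(2d)^k\,\mathbb E^\rho u_{G'}(\varphi_l).$$
Since $\chi_l\le\chi_{h+1}$, inequalities (17) and (18) give
$$\mathbb E^\pi[\chi_l\,u_{G'}(\varphi_l)]\le\frac\varepsilon2+8J(2d)^k\varepsilon'=\varepsilon.$$
This is (1) for layer $l$. ∎
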